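# Pooling Versus Ensembling for Convex Regularized Regression: A Dichotomy Under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Training data often come in clusters that share a regression function but differ in their covariate distributions. One can fit a single model to the pooled data, or fit one model per cluster and average. For ridge regression with shifted means, Ramchandran and Mukherjee (2026) found that pooling wins under random effects and that cluster geometry plays no visible role. We decide the comparison for least squares with general strongly convex penalties, for Gaussian clusters of equal total variance in the proportional regime. Under symmetric random effects and penalties, ensembling can improve on the best pooled learner if and only if the cluster covariances differ by order $\sqrt p$ in Frobenius norm. Below this threshold, every convex combination of learners is matched by one pooled fit with an explicit penalty, even when the clusters are estimated from the covariates. Above it, the plain average of suitable cluster-wise convex learners obeys the risk bound of *non-convex* least squares over an arbitrary parameter set in generic position. For $k$ binary effects its risk is $O(e^{-cn/k})$, while every pooled convex learner has risk at least $ck/n$.

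## 1 Introduction

Data collected across studies, sites or batches rarely share one covariate distribution. A widely used response is *ensembling*: train a learner on each cluster and take a convex combination of the predictions (Patil and Parmigiani, 2018). The alternative is *pooling*, which trains one learner of the same type on all the data. When the outcome model varies between clusters, there are clear reasons to ensemble. When only the covariates vary, it is not clear that ensembling can help at all.

Ramchandran and Mukherjee (2026) study this question for ridge regression on clusters with different means and a common covariance. They show that tuned pooling wins under random effects, and their simulations find no difference between true clusters and random splits. They leave nonlinear predictors and estimated clusters open.

Ridge regression is a special case in one important respect. Under isotropic random effects, tuned pooled ridge is the best linear predictor, and every ridge ensemble is linear. No such argument is available for elastic nets, group or nuclear norms, or constrained least squares. The best convex penalty is generally not Bayes optimal (Celentano and Montanari, 2022), so an ensemble has room to improve on it. We determine when it can.

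### 1.1 Summary of Contributions

**Mean shift never favors ensembling.** Suppose the cluster covariances agree up to $o(\sqrt p)$ in Frobenius norm. Theorem 2.3 constructs, for any finite ensemble, one pooled learner that is asymptotically at least as good. The members may use different non-separable penalties and overlapping subsets. Under random effects, any clustering algorithm applied to the covariates may choose those subsets.

**Covariance shift can favor ensembling by an unbounded factor.** Suppose the covariances differ by $d\sqrt p$ for some $d>0$, however small. Theorem 2.4 constructs cluster-wise convex learners whose biases cancel exactly, so that their average behaves like non-convex least squares.

**The gain requires the cluster structure.** Theorem 2.5 shows that no pooled convex learner achieves this gain. Neither does an ensemble whose parts all contain the clusters in the same proportions. Corollary 2.6 combines the three results into a necessary and sufficient condition.

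### 1.2 Related Work

**Ensembles of regularized learners.** For ridge and least squares, subsampling and averaging act like an extra ridge penalty (LeJeune et al., 2020; Patil et al., 2023; Patil and Du, 2023). Dobriban and Sheng (2020) find optimal weights for disjoint ridge fits. Ramchandran and Mukherjee (2021) compare pooling and ensembling for least squares and random forests.

The closest work beyond ridge is Koriyama et al. (2024). They compute the risk of bagged M-estimators with separable penalties and i.i.d. isotropic covariates, and find that bagging can beat the tuned pooled learner with the *same* penalty. Theorem 2.3 shows that, for squared loss with a small ridge term, any such gain is available to a pooled learner with a different penalty.

**Limits of convex penalties.** Bellec (2018), Celentano and Montanari (2022) and Tan et al. (2026) prove lower bounds for a single convex estimator. Our results say that averaging preserves such barriers when covariances agree and can break them when covariances differ. To our knowledge, neither direction was known.

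**Techniques.** Our joint analysis of several learners uses Gaussian conditioning and message passing (Bolthausen, 2014; Bayati and Montanari, 2012; Berthier et al., 2020; Gerbelot and Berthier, 2023). That averages of proximal maps are proximal maps goes back to Moreau (1965). The penalty in Theorem 2.4 borrows the variance term of Q-aggregation (Dai et al., 2012), and is related to the $k$-support norm (Argyriou et al., 2012). Its risk bound is an offset complexity in the sense of Liang et al. (2015).

## 2 Main Results

We give the setup, analyze mean shift and covariance shift in turn, and then compare the two strategies. Proofs are in the Appendix.

### 2.1 Setup

The design $X\in\mathbb R^{n\times p}$ stacks $K\ge2$ clusters of sizes $n_1,\dots,n_K$, with $K$ fixed. The letters $c,C$ denote positive constants that do not depend on $p$.

**Assumption 2.1.**

1. **Covariates.** The rows of $X$ are independent, with law $N(\mu_\ell,\Sigma_\ell)$ in cluster $\ell$. We have $\|\mu_\ell\|\le C$, $cI\preceq\Sigma_\ell\preceq CI$ and $\operatorname{tr}\Sigma_1=\dots=\operatorname{tr}\Sigma_K$.
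2. **Outcome.** $y=X\beta+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I)$ with $\sigma>0$ fixed, and $X,\beta,\varepsilon$ are independent.
3. **Asymptotic regime.** $p/n_\ell\to\gamma_\ell\in(0,\infty)$.

**Remark 2.2.** The trace condition holds if the covariates have unit variance in each cluster. It excludes shifts that only rescale a cluster.

We measure covariance shift by
$$d_p=\max_\ell\ p^{-1/2}\|\Sigma_\ell-\Sigma_1\|_F .$$
By *random effects* we mean $\beta=p^{-1/2}B\vartheta$, where $B$ is deterministic with $\|B\|_{\rm op}\le C$, and $\vartheta$ has i.i.d. coordinates from a fixed symmetric law with finite variance.

For $S\subseteq[n]$ and a closed proper convex $f:\mathbb R^p\to\mathbb R\cup\{\infty\}$, define the learner
$$\hat\beta(S,f)\in\arg\min_b\ \frac1{2|S|}\|y_S-X_Sb\|^2+f(b).$$
The pooled and ensemble estimators are
$$\hat\beta_{\rm pool}(f)=\hat\beta([n],f),\qquad \hat\beta_{\rm ens}(w)=\sum_{j=1}^Mw_j\hat\beta(S_j,f_j),$$
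where $M$ is fixed and $w$ lies in the probability simplex. A *cluster ensemble* has $M=K$ and uses the clusters as its subsets.

We call $f$ *regular* if it is $\rho$-strongly convex for some fixed $\rho>0$ and its minimizer has bounded norm. Any norm or symmetric convex constraint, plus an arbitrarily small fixed ridge term, is regular and even.

The excess prediction risk at a test point with second moment matrix $T$ is
$$R_T(\hat\beta)=\mathbb E\,(\hat\beta-\beta)^\top T(\hat\beta-\beta).$$
Put $T_\ell=\Sigma_\ell+\mu_\ell\mu_\ell^\top$ and $T_0=\sum_\ell(n_\ell/n)T_\ell$. Then $R=R_{T_0}$ is the risk under the training mixture. Finally, let $\operatorname{prox}_f(u)=\arg\min_b\{\frac12\|b-u\|^2+f(b)\}$.

### 2.2 Analysis of Ensembles Under Mean Shift

The first theorem covers random and fixed effects together.

**Theorem 2.3.** *Let Assumption 2.1 hold and let $f_1,\dots,f_M$ be regular. Suppose $|S_j|\ge cn$, and $|S_j\cap S_k|/n$ converges in probability to a constant $\pi_{jk}$ for all $j,k$. Assume one of the following.*

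1. *(Random effects.) $\beta$ follows a random effects model, $d_p\to0$, and the $f_j$ are even. The $S_j$ are arbitrary, possibly randomized, functions of $X$.*
2. *(Fixed effects.) $\beta$ is deterministic and bounded, $d_p=0$, and all $\mu_\ell=0$. The $S_j$ are independent of the data.*

*Then there are a deterministic regular penalty $f_0$ and deterministic weights $w^\star$ with the following properties.*

*(a) For any convex weights $\hat w$, which may depend on the data and on $\beta$,*
$$R(\hat\beta_{\rm pool}(f_0))\le R(\hat\beta_{\rm ens}(w^\star))+o(1)\le R(\hat\beta_{\rm ens}(\hat w))+o(1).$$

*(b) For every deterministic $T\succeq0$ of bounded operator norm,*
$$R_T(\hat\beta_{\rm pool}(f_0))\le R_T(\hat\beta_{\rm ens}(w^\star))+o(1).$$

*(c) In coordinates where $\Sigma_1=I$, there are positive scalars $\nu_j,s_j$, $0\le j\le M$, such that*
$$\operatorname{prox}_{\nu_0f_0}(u)=\sum_{j:\,w_j^\star>0}w_j^\star\,\mathbb E\operatorname{prox}_{\nu_jf_j}\big(u+\sqrt{s_j-s_0}\,g\big),\qquad g\sim N(0,I_p/n).$$

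By (c), $f_0$ is built from the base penalties and depends on the law of $\beta$ only through finitely many tuning parameters. It also inherits their structure. If $\Sigma_1=I$, separable penalties give a separable $f_0$, and ridge penalties give a ridge penalty.

Case 2 also covers cluster ensembles with arbitrary means when the data are centered within clusters. After a rotation, centering leaves $n_\ell-1$ independent mean-zero observations in cluster $\ell$.

The proof is a Rao–Blackwell argument. Each learner acts as a proximal map applied to $\beta$ plus Gaussian noise. Optimality of $w^\star$ forces these noises to share a common component at least as large as the noise a pooled learner would face. Averaging out the remaining noise lowers the risk and gives another proximal map.

### 2.3 Analysis of Ensembles Under Covariance Shift

A two-dimensional example shows what changes when covariances differ. Let two centered clusters have unit variances and correlations $r$ and $-r$, with $r\ne0$, and let $\beta=\pm(1,0)$. Constrain learner $\ell$ to the segment $[-v_\ell,v_\ell]$, where $v_1=(1,-r/2)$ and $v_2=(1,r/2)$. The population least squares coefficient along $v_\ell$ has absolute value
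$$\frac{1-r^2/2}{1-3r^2/4}>1.$$
So each learner returns the correct endpoint of its segment, except with exponentially small probability. Both learners are biased, but their average is exactly $\beta$.

We now extend this to all covariances and parameter sets. Let $\Theta$ be a compact subset of the unit ball of $\mathbb R^p$, and let $O$ be an orthogonal matrix. The learners know that $\beta\in O\Theta$. Define
$$V(t)=\min\{\mathbb E\|b-t\|^2:\ b\text{ a random element of }O\Theta,\ \mathbb Eb=t\},$$
with $V=\infty$ outside the convex hull of $O\Theta$. Then $\|t\|^2+V(t)$ is closed and convex, being the convex envelope of $\|\cdot\|^2$ restricted to $O\Theta$.

Fix positive convex weights $w$, for instance $w_\ell=1/K$. For a small constant $\delta>0$, put
$$U_\ell=\frac{\sqrt p\,\Sigma_\ell}{\|\Sigma_\ell\|_F},\qquad D_\ell=\delta\Big(\sum_jw_jU_j-U_\ell\Big),\qquad \Phi_\ell=I+D_\ell,\qquad \kappa_\ell=-\frac1p\operatorname{tr}(\Phi_\ell T_\ell D_\ell).$$
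Define the penalty for cluster $\ell$ by
$$f_\ell(\Phi_\ell t)=\kappa_\ell\Big\{\tfrac12\|t\|^2+\tfrac14V(t)\Big\}.\tag{1}$$

**Theorem 2.4.** *Let Assumption 2.1 hold with $\liminf d_p>0$. There are constants $\delta,c,C>0$ such that the following holds for all large $p$ and every $\Theta$. The penalties (1) are regular, and they are even if $\Theta=-\Theta$. If $O$ is Haar distributed and $\beta=O\theta$ with $\theta\in\Theta$, the cluster ensemble satisfies*
$$\mathbb E\|\hat\beta_{\rm ens}(w)-\beta\|^2\le C\,\mathbb E\sup_{\theta'\in\Theta}\Big\{C\langle g,\theta'-\theta\rangle-\|\theta'-\theta\|^2\Big\}+Ce^{-cn},\tag{2}$$
*where $g\sim N(0,I_p/n)$.*

The rotation $O$ puts the parameter set in generic position relative to the covariances. Equivalently, $\Theta$ is fixed and the covariate distributions are rotated. Up to constants, the first term of (2) is the usual bound for least squares over the possibly non-convex set $\Theta$. Three cases are verified in Appendix A.3.

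- For finite $\Theta$, the term is at most $C\log|\Theta|/n$.
- For $k$-sparse vectors it is at most $Ck/n$, with no logarithm, if $\theta$ has $k$ entries of magnitude at least $C\sqrt{\log p/n}$.
- For binary effects, $\Theta_k=\{\pm k^{-1/2}\}^k\times\{0\}^{p-k}$, it is at most $Ce^{-cn/k}$.

### 2.4 Comparison of Ensemble and Pooled Learners

Call a deterministic partition $S_1,\dots,S_M$ of $[n]$ *balanced* if $|S_j|\ge cn$ and every part contains the clusters in the proportions $n_\ell/n$. Pooling is the case $M=1$.

**Theorem 2.5.** *Let Assumption 2.1 hold. Let $O$ be any fixed orthogonal matrix, and let $\beta$ be uniform on $O\Theta_k$, where $k\le c_0p$ for a small constant $c_0$. For every balanced partition, all deterministic convex weights and all deterministic convex penalties, regular or not,*
$$\mathbb E\|\hat\beta_{\rm ens}(w)-\beta\|^2\ge ck/n.$$
*The constant does not depend on $O$, the weights or the penalties.*

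The penalties here may depend on $O$, $k$, $\sigma$ and all the $\mu_\ell,\Sigma_\ell$. They therefore have all the information used in (1).

**Corollary 2.6.** *Under Assumption 2.1, the following are equivalent. Infima are over all convex penalties.*

1. *$\liminf d_p>0$.*
2. *For some random effects model, some cluster ensemble with regular even penalties satisfies*
$$\liminf_{p\to\infty}\Big\{\inf_fR(\hat\beta_{\rm pool}(f))-R(\hat\beta_{\rm ens})\Big\}>0.$$
3. *There are $c,C>0$ such that, for every small $\alpha>0$, some random effects model and some equally weighted cluster ensemble with regular even penalties satisfy, for all large $p$,*
$$R(\hat\beta_{\rm ens})\le Ce^{-c/\alpha},\qquad \inf_fR(\hat\beta_{\rm pool}(f))\ge c\alpha .$$

So ensembling either gives no asymptotic advantage or gives an advantage by an arbitrarily large factor.

## 3 Discussion

The irrelevance of cluster geometry observed by Ramchandran and Mukherjee (2026) extends to general penalties and to estimated clusters, but it depends on a common covariance. With one covariance, all learners are proximal maps in the same metric, and averaging stays within that class. With different covariances the metrics differ, and averaging can leave the class. Theorems 2.4 and 2.5 show that the true clusters can then be exponentially better than a balanced split of the same data.

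**Limitations and future work.** We assume Gaussian data and squared loss, and we do not treat clusters that differ only in scale. Theorem 2.3 needs a fixed ridge term. The penalties (1) use the population covariances, and their tractability depends on $\Theta$; for binary effects they give box-constrained ridge regression. The comparison concerns convex penalties and convex weights, so Theorem 2.5 does not apply to non-convex or post-processed pooled estimators. Some restriction of this kind is unavoidable, because the pooled posterior mean is at least as good as every ensemble.

## A Appendix

Throughout, $g\sim N(0,I_p/n)$ is independent of $\beta$. We write $u\approx v$ if $\|u-v\|\to0$ in probability, and $(u,v)=\mathbb E\langle u,v\rangle$.

### A.1 Background Results

**Proximal maps** (Moreau, 1965). A map $\eta$ equals $\operatorname{prox}_f$ for a $\rho$-strongly convex $f$ if and only if it is the gradient of a convex function and is $(1+\rho)^{-1}$-Lipschitz. Every proximal map satisfies
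$$\|\eta(u)-\eta(u')\|^2\le\langle u-u',\eta(u)-\eta(u')\rangle,$$
and its Jacobian is symmetric with eigenvalues in $[0,1]$ almost everywhere. Its fixed points are the minimizers of $f$.

**Gaussian identities.** For a proximal map $\eta$, let $\chi(\eta,s)=n^{-1}\mathbb E\operatorname{div}\eta(\beta+\sqrt s\,g)$. Stein's lemma gives
$$(g,\eta(\beta+\sqrt s\,g))=\sqrt s\,\chi(\eta,s).\tag{3}$$
In particular, $\chi$ is Lipschitz in $s$ on compact subsets of $(0,\infty)$, uniformly in $\eta$ and $p$.

Let $z,z'\sim N(0,sI/n)$ be jointly Gaussian, independent of $\beta$, with cross-covariance $rsI/n$. Then
$$\mathbb E\|\eta(\beta+z)-\eta(\beta+z')\|^2\le2s(1-r)\chi(\eta,s).\tag{4}$$
Indeed, a Hermite expansion writes the left side as $2\sum_qa_q(1-r^q)$, where $a_q\ge0$ and $\sum_qqa_q=(s/n)\mathbb E\|\nabla\eta\|_F^2\le s\chi$. Now use $1-r^q\le q(1-r)$.

**Transportation** (Talagrand, 1996). If the law of $Z$ has relative entropy $H$ with respect to a standard Gaussian $Z'$, there is a coupling with $\mathbb E\|Z-Z'\|^2\le2H$.

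Call a random vector *tame* if it has bounded $L^2$ norm and is a uniformly Lipschitz function of $\beta$ and a fixed number of independent Gaussian vectors with covariance $I/n$.

**Lemma A.1.** *Under fixed or random effects, let $u,v$ be tame.*

*(a) $\langle u,v\rangle-(u,v)\to0$ in probability.*

*(b) If $\Delta$ is deterministic with $\|\Delta\|_{\rm op}\le C$ and $\|\Delta\|_F^2=o(p)$, then $\mathbb E\|\Delta(u-\mathbb Eu)\|^2\to0$.*

*Proof.* Write each $\vartheta_i$ as a function of a standard normal variable, and approximate this function within $\delta$ in $L^2$ by a Lipschitz function. This moves $u$ by at most $C\delta$ in $L^2$, to a vector $u'$. (Under fixed effects take $u'=u$.) The Gaussian Poincaré inequality gives $\operatorname{Var}\|u'\|\le C_\delta/n$ and $\operatorname{Cov}(u')\preceq C_\delta I/n$.

Letting $p\to\infty$ and then $\delta\to0$ shows that $\operatorname{Var}\|u\|\to0$, and (a) follows by polarization. The quantity in (b) is at most $C\delta^2+C_\delta\|\Delta\|_F^2/n$. ∎

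The next lemma is Bolthausen's conditioning argument in a form that allows degenerate covariances.

**Lemma A.2.** *Let $G\in\mathbb R^{n\times p}$ have i.i.d. $N(0,1/n)$ entries, independent of $\beta$ and of finitely many Gaussian vectors with covariance $I/n$. Consider a fixed number of successive products $Gu$ or $G^\top v$. Suppose each input is a uniformly Lipschitz function, bounded at the origin, of these variables and the earlier products.*

*Every subsequence has a further subsequence along which the following holds. There are additional independent vectors $g_a\sim N(0,I_p/n)$ and $h_a\sim N(0,I_n/n)$, and finite tame families $u_a\in\mathbb R^p$ and $v_a\in\mathbb R^n$, each orthonormal for $(\cdot,\cdot)$. Every input is $\approx$ a bounded deterministic combination of the $u_a$ or of the $v_a$. Identifying each input with this combination,*
$$Gu\approx\mathcal Hu+\sum_a(g_a,u)v_a,\qquad G^\top v\approx\mathcal Gv+\sum_a(h_a,v)u_a,$$
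*where $\mathcal Hu=\sum_a(u_a,u)h_a$ and $\mathcal Gv=\sum_a(v_a,v)g_a$.*

*Proof.* We argue by induction. We maintain exactly orthonormal vectors $\hat u_a\approx u_a$ and $\hat v_a\approx v_a$, and reveal $G$ only through $G\hat u_a$ and $G^\top\hat v_a$.

Consider the next input, say $u$. By induction it is $\approx$ a tame function of the variables already revealed. Since $\|G\|_{\rm op}=O_P(1)$, we may replace it by that function. Subtract its $L^2$ projection on the existing $u_a$. Along a subsequence, the $L^2$ norm of the remainder either tends to zero or is bounded below. In the first case the claim follows by linearity.

In the second case, normalize the remainder to get a new tame $u_a$. By Lemma A.1(a), Gram–Schmidt against the earlier $\hat u$'s gives $\hat u_a\approx u_a$. Let $\Pi$ project onto the existing $\hat v$'s. Given the past, $(I-\Pi)G\hat u_a$ has law $N(0,(I-\Pi)/n)$. Add an independent $N(0,\Pi/n)$ vector, which is $\approx0$. This defines $h_a$, independent of the past.

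By the symmetric construction, $G^\top\hat v_b-g_b$ lies in the span of the earlier $\hat u$'s. Hence
$$\Pi G\hat u_a=\sum_b\langle g_b,\hat u_a\rangle\hat v_b\approx\sum_b(g_b,u_a)v_b.$$
Any $g_b$ created later is independent of $u_a$ and contributes zero to this sum. Products with $G^\top$ are treated symmetrically. ∎

### A.2 Proof of Theorem 2.3

Change coordinates so that $\Sigma_1=I$. This preserves every hypothesis except the trace condition, which is not used here. Write $\pi_j=\pi_{jj}$ and $P_{jk}=\pi_{jk}/(\pi_j\pi_k)$. The matrix $P-\mathbf 1\mathbf 1^\top$ is the limiting covariance matrix of the variables $(n/|S_j|)1\{i\in S_j\}$ for a uniform index $i$. Therefore
$$P\succeq\mathbf 1\mathbf 1^\top.\tag{5}$$

#### The sequence model

**Lemma A.3.** *Let $f$ be regular and $\pi\in(0,1]$. There are $s,\nu>0$ such that, with $\eta=\operatorname{prox}_{\nu f}$ and $\chi=\chi(\eta,s)$,*
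$$\pi s=\sigma^2+\mathbb E\|\eta(\beta+\sqrt s\,g)-\beta\|^2,\qquad 1/\nu=1-\chi/\pi.\tag{6}$$
*Every solution satisfies $\sigma^2\le s\le C$, $1\le\nu\le C$ and $\chi/\pi\le1-c$.*

*Proof.* We use a variational device from Celentano et al. (2023). For square integrable $e=e(\beta,g)$, put
$$\Lambda(e)=\sqrt{\sigma^2+(e,e)}-\pi^{-1/2}(g,e).$$
The functional $\frac12\Lambda(e)_+^2+\mathbb Ef(\beta+e)$ is proper, lower semicontinuous and strongly convex. Let $e$ be its minimizer, and set $\pi s=\sigma^2+(e,e)$. The first term is differentiable, so almost surely
$$\frac{\Lambda(e)_+}{\sqrt{\pi s}}\,(\sqrt s\,g-e)\in\partial f(\beta+e).$$
If $\Lambda(e)\le0$, then $\beta+e$ equals the minimizer $b_f$ of $f$. This gives $(g,e)=0$ and $\Lambda(e)>0$, a contradiction. So we may set $\nu=\sqrt{\pi s}/\Lambda(e)$. The inclusion then says $\beta+e=\eta(\beta+\sqrt s\,g)$, and (3) gives the second equation in (6).

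For the bounds, $0\le\chi\le(p/n)/(1+\nu\rho)$. Hence $\nu=1+\nu\chi/\pi$ lies in $[1,C]$, and $\chi/\pi\le1-c$. The proximal inequality and (3) give $\mathbb E\|\eta(\beta+\sqrt s\,g)-\eta(\beta)\|^2\le s\chi$. Also $\|\eta(\beta)-\beta\|\le2\|\beta-b_f\|$. Thus $\sqrt{\pi s}\le C+\sqrt{s\chi}$, and $s\le C$. ∎

Fix any solution $(s_j,\nu_j)$ for each pair $(f_j,\pi_j)$, with corresponding $\eta_j$ and $\chi_j$. For an $M\times M$ matrix $W\succeq0$ with diagonal $(s_j)$, let $z_1,\dots,z_M$ be centered and jointly Gaussian, independent of $\beta$, with $\operatorname{Cov}(z_j,z_k)=W_{jk}I/n$. Set
$$e_j=\eta_j(\beta+z_j)-\beta,\qquad Q_{jk}=(e_j,e_k).$$
Let $\circ$ denote the entrywise product. By (6) and the Schur product theorem, the continuous map $W\mapsto P\circ(\sigma^2\mathbf 1\mathbf 1^\top+Q)$ sends this compact convex set of matrices to itself. By Brouwer's theorem, we can fix $W$ with
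$$W=P\circ(\sigma^2\mathbf 1\mathbf 1^\top+Q).\tag{7}$$

**Proposition A.4.** *Let $\hat e_j=\hat\beta(S_j,f_j)-\beta$. For every deterministic $T$ of bounded operator norm,*
$$\mathbb E\,\big|\langle\hat e_j,T\hat e_k\rangle-(e_j,Te_k)\big|\to0.$$

*Proof.* Comparing the objective at $\hat\beta(S_j,f_j)$ and at $b_{f_j}$ gives
$$\|\hat\beta(S_j,f_j)-b_{f_j}\|^2\le C\|y-Xb_{f_j}\|^2/n.$$
The right side is uniformly integrable. So it suffices to prove convergence in probability, and we may pass to subsequences.

*Step 1: separating the subsets from the design.* We condition on the subsets and show that
$$X/\sqrt n=G+\Delta,\qquad\|\Delta\|_{\rm op}=O_P(1),\qquad\|\Delta\|_F^2=o_P(p),\tag{8}$$
where $G$ has i.i.d. $N(0,1/n)$ entries and $(G,\Delta)$ is independent of $(\beta,\varepsilon)$. Under fixed effects, $\Delta=0$.

Under random effects, write the rows of cluster $\ell$ as $Z_\ell\Sigma_\ell^{1/2}+\mathbf 1\mu_\ell^\top$, with $Z$ standard Gaussian. The tuple of subsets takes at most $2^{Mn}$ values. With probability tending to one, its value has probability at least $2^{-(M+1)n}$ and has overlap fractions $\pi_{jk}+o(1)$. It suffices to treat an arbitrary sequence of such values.

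Given such a value, the law of $Z$ has relative entropy at most $(M+1)n\log2$. So it can be coupled to a standard Gaussian $Z'$ with $\mathbb E\|Z-Z'\|_F^2\le Cn$. Put $G=Z'/\sqrt n$. Block $\ell$ of $\Delta$ is
$$n^{-1/2}(Z_\ell-Z'_\ell)\Sigma_\ell^{1/2}+G_\ell(\Sigma_\ell^{1/2}-I)+n^{-1/2}\mathbf 1\mu_\ell^\top.$$
The first and last terms have Frobenius norm $O_P(1)$. The middle term has operator norm $O_P(1)$ and expected squared Frobenius norm at most $\|\Sigma_\ell-I\|_F^2=o(p)$. This proves (8).

*Step 2: a stationary iteration.* Let $\xi=\varepsilon/\sqrt n$ and $A_j=(n/|S_j|)\operatorname{diag}(1_{S_j})$. Then $\operatorname{tr}A_j=n$ and $n^{-1}\operatorname{tr}(A_jA_k)\to P_{jk}$. Draw $(z_j^0)_j$ independently of everything else with the law of $(z_j)_j$, set $v_j^{-1}=0$, and iterate
$$e_j^t=\eta_j(\beta+z_j^t)-\beta,\qquad v_j^t=A_j(\xi-Ge_j^t+\chi_jv_j^{t-1}),\qquad z_j^{t+1}=e_j^t+G^\top v_j^t.$$
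Apply Lemma A.2 to any fixed number of steps, identifying each iterate with a tame approximation. We claim that
$$v_j^t\approx A_j(\xi-\mathcal He_j^t),\qquad z_j^{t+1}\approx\mathcal Gv_j^t,\qquad(v_j^t,v_k^t)=W_{jk}+o(1).\tag{9}$$

Suppose (9) holds at time $t-1$. Stein's lemma gives $(g_a,e_j^t)=\chi_j\,(v_a,v_j^{t-1})+o(1)$, so
$$Ge_j^t\approx\mathcal He_j^t+\chi_jv_j^{t-1}.$$
This also holds at $t=0$, where $(g_a,e_j^0)=0$. The first claim follows. Since $\operatorname{tr}A_j=n$, we then have $(h_a,v_j^t)=-(u_a,e_j^t)+o(1)$, which gives the second claim. The first claim also gives
$$(v_j^t,v_k^{t'})=P_{jk}\{\sigma^2+(e_j^t,e_k^{t'})\}+o(1),\qquad t'\le t.\tag{10}$$
The approximations of $(z_j^t)_j$ are Gaussian and independent of $\beta$, with covariance coefficients $W+o(1)$. So (7) and (10) give the third claim.

By Lemma A.1(a), for each fixed $t$,
$$\langle e_j^t,Te_k^t\rangle=(e_j,Te_k)+o_P(1).\tag{11}$$

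*Step 3: convergence to the learners.* Fix $j$ and drop it from the notation. Let $\delta_t=(v^t-v^{t-1},v^t-v^{t-1})$ for $t\ge1$. By (9), $z^{t+1}-z^t$ is approximately $N(0,\delta_tI/n)$. Hence (10) and (4) give
$$\delta_{t+1}=\pi^{-1}(e^{t+1}-e^t,e^{t+1}-e^t)+o(1)\le(\chi/\pi)\delta_t+o(1).$$
By Lemma A.3, $\delta_t\le C(1-c)^t+o(1)$.

The gradient of the loss at $\beta+e^t$ is $-(G+\Delta)^\top A\{\xi-(G+\Delta)e^t\}$. We show that $\Delta$ can be dropped. Under random effects, condition on $(G,\Delta)$. Both $e^t$ and $A(\xi-Ge^t)$ are odd functions of the symmetric vector $(\beta,\xi,z^0)$, so they have mean zero. Their Lipschitz constants are $O_P(1)$. Lemma A.1(b) and (8) therefore give
$$\Delta e^t\approx0,\qquad\Delta^\top A(\xi-Ge^t)\approx0.$$

Next, the recursion and (6) give
$$A(\xi-Ge^t)\approx v^t/\nu+(\chi/\pi)(v^t-v^{t-1}).$$
The definition of $\eta$ gives $(z^t-e^t)/\nu\in\partial f(\beta+e^t)$. So the full objective has a subgradient at $\beta+e^t$ that is
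$$\approx(z^t-z^{t+1})/\nu-(\chi/\pi)G^\top(v^t-v^{t-1}).$$
By strong convexity, $\|\hat e-e^t\|\le C(1-c)^{t/2}+o_P(1)$. Combine this with (11), letting $p\to\infty$ and then $t\to\infty$. ∎

#### Construction of the pooled learner

Let $w^\star$ minimize $w^\top Qw$ over the simplex. Put $\bar e=\sum_jw_j^\star e_j$ and $\bar r=(\bar e,\bar e)$.

We have $(e_j,T_0e_k)=Q_{jk}+o(1)$. Under fixed effects this holds because $T_0=I$. Under random effects it follows from $\mathbb Ee_k=0$ and Lemma A.1(b), applied to $T_0-I$. Proposition A.4 then gives
$$R(\hat\beta_{\rm ens}(w^\star))=\bar r+o(1),\qquad R(\hat\beta_{\rm ens}(\hat w))\ge\bar r-o(1).\tag{12}$$

Now restrict all indices to the support of $w^\star$. The optimality conditions there read $(e_j,\bar e)=\bar r$. So $Q-\bar r\mathbf 1\mathbf 1^\top$ is the Gram matrix of the vectors $e_j-\bar e$, and is positive semidefinite. By (7), the Schur product theorem and (5),
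$$W\succeq(\sigma^2+\bar r)P\succeq(\sigma^2+\bar r)\mathbf 1\mathbf 1^\top.$$

Hence, for any $s\in[\sigma^2,\sigma^2+\bar r]$, we can write $z_j=\sqrt s\,g+z_j'$, where $(z_j')_j$ is Gaussian and independent of $(\beta,g)$. Define
$$\eta^{(s)}(u)=\sum_jw_j^\star\,\mathbb E\,\eta_j\big(u+\sqrt{s_j-s}\,g\big),\qquad e^{(s)}=\eta^{(s)}(\beta+\sqrt s\,g)-\beta.$$
Then $e^{(s)}=\mathbb E[\bar e\mid\beta,g]$. By Jensen's inequality,
$$(e^{(s)},Te^{(s)})\le(\bar e,T\bar e)\qquad\text{for all }T\succeq0.\tag{13}$$

The continuous function $s\mapsto\sigma^2+(e^{(s)},e^{(s)})-s$ is nonnegative at $\sigma^2$. By (13) it is nonpositive at $\sigma^2+\bar r$. Let $s_0$ be a zero and put $\eta_0=\eta^{(s_0)}$.

Each $\eta_j$ is the gradient of a convex function and is $(1+\rho)^{-1}$-Lipschitz, because $\nu_j\ge1$. Translation and averaging preserve both properties. So $\eta_0=\operatorname{prox}_\varphi$ for a $\rho$-strongly convex $\varphi$. Moreover,
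$$\chi_0:=\chi(\eta_0,s_0)=\sum_jw_j^\star\chi_j\le1-c.$$
Set $\nu_0=1/(1-\chi_0)$ and $f_0=\varphi/\nu_0$, which gives (c).

The minimizer of $f_0$ is the fixed point of the contraction $\eta_0$, so its norm is at most $(1+1/\rho)\|\eta_0(0)\|\le C$. Thus $f_0$ is regular. It is even when the $f_j$ are, since $\eta_0$ is then odd.

By construction, $(s_0,\nu_0)$ solves (6) for $f_0$ with $\pi=1$. Proposition A.4, applied to the single learner $([n],f_0)$, gives
$$R_T(\hat\beta_{\rm pool}(f_0))=(e^{(s_0)},Te^{(s_0)})+o(1).$$
Applied to the ensemble, it gives $R_T(\hat\beta_{\rm ens}(w^\star))=(\bar e,T\bar e)+o(1)$. Now (13) proves (b), and (b) together with (12) proves (a). ∎

### A.3 Proof of Theorem 2.4

**The penalties.** Since $\|U_j\|_F^2=p$ for all $j$,
$$-\frac1p\operatorname{tr}(\Sigma_\ell D_\ell)=\delta\,\frac{\|\Sigma_\ell\|_F}{\sqrt p}\sum_jw_j\frac{\|U_j-U_\ell\|_F^2}{2p}.$$
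Equal traces give $\Sigma_j=(\operatorname{tr}\Sigma_1)\,U_j/\operatorname{tr}U_j$, and hence $\|\Sigma_j-\Sigma_\ell\|_F\le C\|U_j-U_\ell\|_F$. For each $\ell$, some $j$ has $\|\Sigma_j-\Sigma_\ell\|_F\ge d_p\sqrt p/2$. So the displayed quantity is at least $c\delta$.

The remaining terms of $\kappa_\ell$ are $O(\delta^2+1/p)$. Fix $\delta$ so small that $\|D_\ell\|_{\rm op}\le1/2$ and $c\le\kappa_\ell\le C$ for large $p$. The right side of (1) equals
$$\frac{\kappa_\ell}4\|t\|^2+\frac{\kappa_\ell}4\{\|t\|^2+V(t)\}.$$
So $f_\ell$ is strongly convex with bounded domain, and hence regular. It is even if $\Theta=-\Theta$.

**Cancellation of the biases.** Write learner $\ell$ as $\Phi_\ell\hat t_\ell$. Since $\sum_\ell w_\ell\Phi_\ell=I$,
$$\hat\beta_{\rm ens}(w)-\beta=\sum_\ell w_\ell\Phi_\ell(\hat t_\ell-\beta).$$
It remains to bound each $\mathbb E\|\hat t_\ell-\beta\|^2$. Drop $\ell$, let $X,y,\varepsilon$ refer to that cluster, and put $m=n_\ell$.

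**A deterministic inequality.** The function $F(t)=\frac1{2m}\|y-X\Phi t\|^2+\frac\kappa2\|t\|^2$ is $\kappa$-strongly convex. Its negative gradient at $\beta$ is
$$\zeta=h+H\beta,\qquad h=\frac1m\Phi X^\top\varepsilon,\qquad H=-\frac1m\Phi X^\top XD-\kappa I.$$
The choice of $\kappa$ gives $\mathbb E\operatorname{tr}H=0$. Since $\hat t$ minimizes $F+\kappa V/4$ and $V(\beta)=0$,
$$\frac\kappa2\|\hat t-\beta\|^2+\frac\kappa4V(\hat t)\le\langle\zeta,\hat t-\beta\rangle.$$

Let $\lambda$ be a distribution on $O\Theta$ with mean $\hat t$ that attains $V(\hat t)$. Put
$$L=\int\|b-\beta\|^2\,d\lambda(b)=\|\hat t-\beta\|^2+V(\hat t).$$
Then $2L\le(8/\kappa)\int\langle\zeta,b-\beta\rangle\,d\lambda(b)$. Subtracting $L$ gives
$$\|\hat t-\beta\|^2\le\Gamma(8O^\top\zeta/\kappa),\qquad\Gamma(v)=\sup_{\theta'\in\Theta}\{\langle v,\theta'-\theta\rangle-\|\theta'-\theta\|^2\}.\tag{14}$$
The function $\Gamma$ is convex and nonnegative, with $\Gamma(0)=0$. It is therefore nondecreasing along rays from the origin.

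**Comparison with Gaussian noise.** The event $\mathcal E=\{\|h\|+\|H\|_{\rm op}\le C\}$ is independent of $O$ and has probability at least $1-Ce^{-cn}$. Since $\|\hat t-\beta\|\le2$, its complement contributes at most $Ce^{-cn}$ to the risk.

Write $\theta=\|\theta\|\theta_0$ with $\theta_0$ a unit vector, and put $u=O\theta_0$. Given $(X,\varepsilon,u)$, Haar invariance shows that
$$O^\top\zeta=a\theta_0+r\omega,\qquad a=\langle u,h\rangle+\|\theta\|\,u^\top Hu,$$
where $\omega$ is uniform on the unit sphere of $\theta_0^\perp$, and $0\le r\le C$ on $\mathcal E$.

On $\mathcal E$, $a$ is a bounded $C$-Lipschitz function of the uniform unit vector $u$, with mean $\|\theta\|\operatorname{tr}H/p$. Also, $\operatorname{tr}H/p$ is an average of $m$ independent centered variables with bounded subexponential norm. Concentration on the sphere and Bernstein's inequality give, for all $x\ge0$,
$$\mathbb P(|a|>x,\ \mathcal E)\le Ce^{-cnx^2}\le C\,\mathbb P(C\langle g,\theta_0\rangle>x).$$
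Monotonicity along the two rays $\pm\theta_0$, followed by Jensen's inequality, yields
$$\mathbb E\,1_{\mathcal E}\Gamma(16a\theta_0/\kappa)\le C\,\mathbb E\Gamma(C\langle g,\theta_0\rangle\theta_0)\le C\,\mathbb E\Gamma(Cg).$$

For the other component, realize $\omega$ as the direction of the projection of $g$ on $\theta_0^\perp$. Then $\mathbb E[g\mid\omega]=c_p\omega$ with $c_p\ge c$, and
$$\mathbb E\,1_{\mathcal E}\Gamma(16r\omega/\kappa)\le\mathbb E\Gamma(C\omega)\le\mathbb E\Gamma(C'g).$$
By convexity, $\Gamma(v+v')\le\frac12\Gamma(2v)+\frac12\Gamma(2v')$. Inserting the two bounds in (14) proves (2). ∎

**The three examples.** Put $v=Cg$.

- For finite $\Theta$, each term $Y$ in the supremum has $\mathbb Ee^{2nY/C^2}=1$. Hence $\mathbb E\Gamma(v)\le C^2\log|\Theta|/(2n)$.
- For sparse vectors, let $\theta$ have support $J$ of size $k$ and entries of magnitude at least $\tau$. A coordinate in the support of $\theta'$ contributes at most $v_i^2/4$. A coordinate of $J$ dropped by $\theta'$ contributes at most $v_i^2/2-\tau^2/2$. Matching each new coordinate to a dropped one gives $\Gamma(v)\le\frac12\|v_J\|^2+\sum_i(v_i^2/4-\tau^2/2)_+$. This has mean at most $C'k/n$ when $\tau\ge C'\sqrt{\log p/n}$.
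- For $\Theta_k$, the supremum separates over coordinates, so $\Gamma(v)=\sum_{i\le k}(-2v_i\theta_i-4/k)_+$. With $N$ standard normal, its mean is $\mathbb E(2C\sqrt{k/n}\,N-4)_+\le C'e^{-cn/k}$.

### A.4 Proof of Theorem 2.5

Write $\beta=k^{-1/2}\sum_{i\le k}\vartheta_io_i$, with orthonormal $o_i$ and independent uniform signs $\vartheta_i$. Each learner $\hat\beta_j$ is a minimizer chosen as a function of its own data. If no minimizer exists, its loss is taken to be infinite.

We may assume that all $w_j>0$ and that $\mathcal R=\mathbb E\|\hat\beta_{\rm ens}-\beta\|^2$ is finite. Given $\beta$, the learners are independent, so each is square integrable. Write
$$\hat\beta_j=\beta+B_j(\beta)+N_j,\qquad\mathbb E[N_j\mid\beta]=0,\qquad\bar B=\sum_jw_jB_j.$$
Then
$$\mathcal R=\mathbb E\|\bar B\|^2+\sum_jw_j^2\,\mathbb E\|N_j\|^2.\tag{15}$$
Let $\hat T_j=X_{S_j}^\top X_{S_j}/|S_j|$, so that $\mathbb E\|\hat T_j\|_{\rm op}^2\le C$. Because the partition is balanced, $\mathbb E\hat T_j=T_0$ for every $j$.

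Fix $i$ and $j$. Let $X,\varepsilon$ refer to $S_j$, and put $m=|S_j|$, $x=Xo_i$ and $a=\|x\|$. Decompose $\varepsilon=\varepsilon^\perp+\sigma\zeta x/a$, where $\zeta\sim N(0,1)$ is independent of $(X,\varepsilon^\perp,\beta)$. Let $\beta^\pm$ be $\beta$ with $\vartheta_i$ set to $\pm1$, and put
$$y^\pm=X\beta^\pm+\varepsilon^\perp\mp\sigma\zeta x/a.$$
Each triple $(\beta^\pm,X,y^\pm)$ follows the model conditioned on $\vartheta_i=\pm1$. Let $\hat\beta^\pm$ be the corresponding fits.

Monotonicity of $\partial f_j$ gives $\|X(\hat\beta^+-\hat\beta^-)\|\le\|y^+-y^-\|$. Hence, on the event $\{1\le\zeta\le2\}$,
$$o_i^\top\hat T_j(\hat\beta^+-\hat\beta^-)\le\frac2m\Big|\frac{a^2}{\sqrt k}-\sigma\zeta a\Big|\le\frac{2a^2}{m\sqrt k}-\frac{2\sigma a}m+\frac{4\sigma^2\sqrt k}m.$$
The last step uses $(\sigma\zeta a-a^2/\sqrt k)_+\le\sigma^2\sqrt k$. The first term on the right equals $o_i^\top\hat T_j(\beta^+-\beta^-)$.

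Take expectations conditionally on $\{1\le\zeta\le2\}$. This event has constant probability and is independent of $(X,\beta)$. Since $\mathbb Ea\ge c\sqrt m$ and $k\le c_0p$ with $c_0$ small, we obtain
$$\frac c{\sqrt n}\le-\mathbb E\,o_i^\top T_0\{B_j(\beta^+)-B_j(\beta^-)\}+C\,\mathbb E|o_i^\top\hat T_jN_j|.$$

The matrix $T_0$ is the same for all $j$. Averaging with the weights $w_j$ therefore gives
$$\frac c{\sqrt n}\le2\,\mathbb E|o_i^\top T_0\bar B|+C\sum_jw_j\,\mathbb E|o_i^\top\hat T_jN_j|.$$
Sum over $i\le k$, using $\sum_i|o_i^\top v|\le\sqrt k\,\|v\|$. By Cauchy–Schwarz and (15), $ck/\sqrt n\le C\sqrt{k\mathcal R}$. Hence $\mathcal R\ge ck/n$. ∎

### A.5 Proof of Corollary 2.6

Statement 3 implies statement 2 by taking $\alpha$ small. If statement 1 fails, then $d_p\to0$ along a subsequence. Theorem 2.3(a) along that subsequence shows that statement 2 fails.

Finally, assume statement 1. Take $k=\lfloor\alpha p\rfloor$, $\Theta=\Theta_k$ and equal weights. Averaging (2) over uniform $\theta\in\Theta_k$ shows that, for some deterministic $O$, the cluster ensemble has mean squared error at most $Ce^{-c/\alpha}$ when $\beta$ is uniform on $O\Theta_k$.

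This is a random effects model, with Rademacher $\vartheta$ and $B=\sqrt{p/k}\,O\operatorname{diag}(I_k,0)$. The penalties (1) are regular and even. Theorem 2.5 with $M=1$ bounds the mean squared error of every pooled convex learner below by $c\alpha$. Since $cI\preceq T_0\preceq CI$, both bounds transfer to $R$. This proves statement 3. ∎
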